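\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\real}{\mathbb{R}}

\title{Jukes--Cantor Mixtures with Bounded Mean Branch Lengths:
The Exact Sequence-Length Exponent and the Loss of the Logarithmic Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sites are needed to reconstruct a binary phylogeny on
$n$ taxa from a Jukes--Cantor mixture whose components share a topology but
have different branch lengths. The number of components and the dependence
between edges are arbitrary. We assume that every length is at least $f>0$,
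and that the mean length of each edge over the sites is at most $g>f$. An edge
of length $t$ has correlation $e^{-t}$, and $g_*=\ln\sqrt2$ is the
Kesten--Stigum length. We prove that the worst-case sequence length is
$n^{\alpha+o(1)}$, where
\[
\alpha=\frac{1-f/g_*}{\exp\left(\frac{g_*-f}{4(g-f)}\right)-1}
\quad\mbox{if } f<g_*,
\qquad
\alpha=4\left(\frac{g}{g_*}-1\right)\quad\mbox{if } f\ge g_*.
\]
For every $\eps>0$, a polynomial-time algorithm succeeds with
$O(n^{\alpha+\eps})$ sites. The exponent is always positive. Thus the
logarithmic sequence length known for unmixed data on short branches is lost,
however short the branches are on average. The algorithm applies Lake's linear
test to estimates of ancestral states. When $f<g_*$ and $g\ge 5f/4$, the lower
bound holds for every irreducible reversible model, normalized to have
spectral gap one.
\end{abstract}

\section{Introduction}

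The sites of an alignment rarely evolve with the same branch lengths. A site
can be fast in one lineage and slow in another, and ignoring this can lead
maximum likelihood to the wrong tree \cite{KT,SV}. \v{S}tefankovi\v{c} and
Vigoda \cite{SV,SVb} asked when the topology can still be recovered if the
branch lengths vary arbitrarily between sites. For the two-state symmetric
model and Kimura's 3-parameter model they showed that it cannot. For the
Jukes--Cantor (JC) model and Kimura's 2-parameter model they showed that it
can, because Lake's invariant \cite{Lake} is a \emph{linear test}: a linear
function of the site pattern probabilities of four taxa whose sign depends
only on the topology.

These results concern infinitely long sequences. Whether a large tree can be
reconstructed depends on how the required number of sites grows with the
number of taxa. For unmixed data this growth has a phase transition, and it is
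only logarithmic when the branches are short. Here we find the growth exponent
for JC mixtures. It is finite and explicit, and it is never zero.

\subsection{Background}

Throughout, $T$ is an unrooted tree with $n\ge4$ labeled leaves whose internal
vertices have degree three. A substitution model is an irreducible rate matrix
$Q$ on a finite set $\Omega$, reversible with respect to a distribution $\pi$.
We scale $Q$ so that its spectral gap is $1$. Given lengths $t=(t_e)$, a site
is generated by drawing the state of one vertex from $\pi$ and applying
$\exp(t_eQ)$ along each edge $e$. We write $\mu_{T,t}$ for the distribution of
the leaf states.

In the JC model $|\Omega|=4$. An edge of length $t$ copies the state with
probability $e^{-t}$, and otherwise draws a new state uniformly. The expected
number of substitutions on the edge is $3t/4$.

Suppose first that all sites have the same lengths, lying in $[f,g]$. Erd\H{o}s,
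Steel, Sz\'ekely and Warnow \cite{ESSW} showed that polynomially many sites
suffice. Steel conjectured that $O(\log n)$ sites suffice when $g$ is below
the Kesten--Stigum length
\[
g_*=\ln\sqrt2 .
\]
Mossel \cite{Mossel} proved this for balanced trees in the two-state model.
Daskalakis, Mossel and Roch \cite{DMR} proved it for all trees with
discretized lengths, in the two-state and JC models; see also \cite{MHR,RS}.
Above $g_*$, in the two-state model, Mossel \cite{Mossel} gave a polynomial
lower bound, and an upper bound for balanced trees. The two exponents differ
by a factor of four.

\subsection{Mixture Models}

A \emph{mixture} on $T$ is a probability distribution on length vectors $t$.
Each site independently draws its own unobserved $t$, and is then generated
from $\mu_{T,t}$. If the distribution has finite support, we call the points
of the support \emph{classes}.

The length of a branch is ordinarily defined through the expected number of
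substitutions per site. In a mixture this is a mean over sites, so we place
the upper bound on the mean.

\begin{definition}
Let $0<f<g$. A mixture is an \emph{$(f,g)$-mixture} if every edge $e$
satisfies $t_e\ge f$ with probability one, and $\E\,t_e\le g$.
\end{definition}

A lower bound on the mean alone would be of no use, since the whole length of
an edge could be carried by an arbitrarily rare class. No other condition is
imposed. In particular, there may be infinitely many classes, and the lengths
of different edges may be dependent in any way.

Let $k(n;f,g)$ be the least number of sites from which some procedure returns
$T$ with probability at least $3/4$, for every $T$ with $n$ leaves and every
$(f,g)$-mixture on $T$.

\subsection{Sequence Length Results}

Define
\begin{equation}\label{eq:alpha}
\alpha=\alpha(f,g)=
\begin{cases}
\dfrac{1-f/g_*}{\exp\left(\frac{g_*-f}{4(g-f)}\right)-1}&\mbox{if } f<g_*,\\[4mm]
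4\,(g/g_*-1)&\mbox{if } f\ge g_*.
\end{cases}
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
In the JC model, for all fixed $0<f<g$,
\[
k(n;f,g)=n^{\alpha(f,g)+o(1)}\qquad\mbox{as } n\to\infty.
\]
\end{theorem}

Thus there is no logarithmic phase, and for $f<g_*$ nothing special happens
when $g$ crosses $g_*$. As $f\to0$, the exponent tends to
\[
\frac{1}{2^{1/(8g)}-1}.
\]
This limit equals $1$ at $g=1/8$, which is fewer than $0.1$ substitutions per
site on each edge and is well below $g_*\approx0.347$.

Theorem~\ref{thm:main} follows from the next two theorems.

\begin{theorem}\label{thm:upper}
Fix $0<f<g$ and $\eps>0$. There is an algorithm for the JC model which uses
$O(n^{\alpha+\eps})$ sites, runs in time polynomial in $n$, and has the
following properties.
\begin{enumerate}
\item For every $(f,g)$-mixture on $T$, it outputs $T$ with probability at
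least $1-1/n$.
\item For every mixture on $T$, with no condition on the lengths, it outputs
either $T$ or nothing with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $0<f<g$ and $\eps>0$. For all large $n$, there are JC $(f,g)$-mixtures on
two different trees with $n$ leaves whose site distributions $\mu_1,\mu_2$
have Kullback--Leibler divergence $\KL(\mu_1\|\mu_2)=O(n^{-\alpha+\eps})$. The
number of classes and all the lengths are bounded independently of $n$.
\end{theorem}

Indeed, a procedure that succeeds with probability $3/4$ on both mixtures
requires the two distributions of $k$ sites to be at total variation distance
at least $1/2$. Pinsker's inequality then gives
$k\ge 1/(2\,\KL(\mu_1\|\mu_2))$.

Here is an informal explanation of \eqref{eq:alpha} for $f<g_*$. Resolving an
edge requires signal from all four subtrees around it at the same site.
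Suppose that these have depth $h\approx\log_2 n$. Each level of edges of
length $f$ amplifies a weak signal by $e^{g_*-f}$. To reduce the signal of one
subtree to $e^{-ch}$ by lengthening its $j$th level, one must therefore add
length $ch+(g_*-f)j$ there. The bound on the mean permits this at a fraction
$(g-f)/(ch+(g_*-f)j)$ of the sites. Different levels and subtrees can spoil
different sites, and all sites are spoiled when
\begin{equation}\label{eq:heur}
4\int_0^1\frac{g-f}{c+(g_*-f)x}\,dx=1 .
\end{equation}
For this $c$ we have $e^{2ch}\approx n^{\alpha}$. Theorem~\ref{thm:upper}
shows that no other mixture or tree shape is substantially harder.

To our knowledge, the published polynomial bounds for mixtures on large trees
need additional structure. Mossel and Roch treat a fixed number of components
in typical relative position \cite{MR12}, and components that are scalings of
one another \cite{MR13}. Their methods sort the sites into classes, which ours
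does not attempt. Steel \cite{Steel} used linear invariants to obtain
consistency when sites share no common mechanism.

Our upper bound builds on two earlier ideas. One is the sign property of
Lake's invariant \cite{SV}. The other is to alternate tree building with
ancestral estimation by recursive majority \cite{Mossel,DMR}. We add an
analysis of recursive majority that allows arbitrarily long edges
(Lemma~\ref{lem:path}), an averaging argument that matches \eqref{eq:heur}
(Lemma~\ref{lem:signal}), and a way to build the tree without estimating
distances (Section~\ref{sec:alg}).

\subsection{Other Models}

The loss of the logarithmic phase is not special to JC. For other models we
prove the following bounds, which we do not claim to be sharp.

\begin{theorem}\label{thm:other}
Let $Q$ be a known irreducible reversible rate matrix with spectral gap $1$,
and fix $0<f<g$.
\begin{enumerate}
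\item If $f<g_*$ and $g\ge5f/4$, then $k(n;f,g)\ge n^{\alpha(f,g)-o(1)}$.
\item Suppose that $Q$ has two linearly independent right eigenvectors, with
eigenvalues in $[-\lambda,0)$, which either have the same eigenvalue or have
disjoint supports. Then $k(n;f,g)=O(n^{4\lambda g/g_*}\log^2n)$.
\end{enumerate}
\end{theorem}

Part 2 applies to Kimura's 2-parameter model and to the F81, HKY and
Tamura--Nei models. The linear invariants behind it are of Lake's type; see
\cite{Cavender,CS}.

\subsection{Outline of Paper}

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:test} we extend
Lake's test from leaves to subtrees and bound its strength.
Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:upper}.
Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and
Theorem~\ref{thm:other} in Section~\ref{sec:other}.

\section{Preliminaries}\label{sec:prelim}

A \emph{rooted tree} is a rooted binary tree whose leaves are labeled by
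distinct taxa; a single leaf is allowed. A \emph{subtree} consists of a vertex
and all its descendants. We write $(R_1,R_2)$ for the rooted tree whose root
has the subtrees $R_1$ and $R_2$ as children. The edges of \emph{level} $j$
join depth $j-1$ to depth $j$.

Deleting an edge of $T$ leaves two rooted trees, rooted at the ends of that
edge. These are the \emph{clades} of $T$. Rooted trees are \emph{disjoint} if
their leaf sets are disjoint. Disjoint clades have no common vertex. We write
$d(u,v)$ for the number of edges between vertices $u$ and $v$, and $t(u,v)$
for the total length of these edges. For a set $X$ of leaves, $T|_X$ is the
subtree spanned by $X$, with vertices of degree two suppressed.

In the JC model we write the state of $v$ as
$s_v=(\sigma_v,\tau_v)\in\{\pm1\}^2$. Each of $\sigma$, $\tau$ and
$\sigma\tau$ is then a two-state symmetric process with correlation $e^{-t_e}$
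across $e$. Exchanging $\sigma$ and $\tau$ does not change the distribution.
We write $\E_t$ for expectation with the lengths $t$ held fixed.

Finally, put
\[
f_0=\min\{f,g_*\},\qquad a=g_*-f_0,\qquad b=g-f_0,\qquad c_*=\alpha g_* .
\]
In both cases of \eqref{eq:alpha}, direct integration gives
\begin{equation}\label{eq:cstar}
4b\int_0^1\frac{dx}{c_*+ax}=1 .
\end{equation}

\section{A Linear Test for Subtrees}\label{sec:test}

This section and the next concern the JC model.

\subsection{Ancestral estimates}

Fix an integer $\ell\ge1$ and let $N=2^\ell$. For $x\in[-1,1]^{N+1}$, let
$\Maj(x)$ be the expected majority of $N+1$ independent signs with means
$x_i$. This is a symmetric, odd, multilinear polynomial.

For a rooted tree $C$ we define a function $F_C$ of the signs at its leaves.
If $C$ is a leaf $v$, then $F_C(\sigma)=\sigma_v$. Otherwise, the
\emph{frontier} of $C$ consists of the vertices at depth $\ell$ and the leaves
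at smaller depth. If $C_1,\dots,C_r$ are the subtrees rooted at the frontier,
then $r\le N$, and we set
\[
F_C=\Maj(F_{C_1}/2,\dots,F_{C_r}/2,0,\dots,0).
\]
This is a variant of the recursive majority of \cite{Mossel}. The function
$F_C$ is odd, takes values in $[-1,1]$, and can be evaluated in polynomial
time. It does not depend on any branch length.

Now let $C$ be a clade with root $u$, and fix the lengths $t$. Since $F_C$ is
odd,
\[
\E_t[F_C(\sigma)\mid\sigma_u]=m_C\,\sigma_u
\]
for a number $m_C=m_C(t)$, the \emph{strength} of $C$. For a vertex $v$ of
$C$, we write $m_v$ for the strength of the subtree rooted at $v$. If $v$ is
not a leaf, let $w_v$ be the total length of the first $\ell$ levels of this
subtree, and put
\[
p_v=\ln6+\frac{w_v}{2Ng}.
\]
These levels contain fewer than $2N$ edges, so $\E\,p_v\le3$ in an
$(f,g)$-mixture.

\begin{lemma}\label{lem:step}
All strengths lie in $[0,1]$. There is $\beta=\beta(\ell,g)\in(0,1)$ such that
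for all $t$, and every clade whose root $u$ is not a leaf,
\[
m_u\ge\min\Big\{\beta,\ e^{-p_u}\sum_v 2^{-d(u,v)/2}e^{-t(u,v)}m_v\Big\},
\]
where $v$ runs over the frontier.
\end{lemma}

\begin{proof}
By induction, $m_v\in[0,1]$ on the frontier. Attach a new vertex to each
frontier vertex $v$ by an extra edge of correlation $m_v/2$, and add isolated
new vertices until there are $N+1$ new vertices. By conditional independence
and multilinearity, $m_u$ is the correlation of $\sigma_u$ with the majority
of the signs of the new vertices.

Generate the signs by opening each edge with probability equal to its
correlation, and giving the open components independent uniform signs. The
majority is nondecreasing in the sign of the component of $u$. Hence its
correlation with $\sigma_u$ is nonnegative for every set of open edges.

Suppose that the path from $u$ to the new vertex at $v$ is open and all other
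extra edges are closed. The correlation is then the probability that $N$
independent signs tie, which is $2^{-N}\binom{N}{N/2}\ge(2N)^{-1/2}$. These
events are disjoint for different $v$, so
\begin{equation}\label{eq:basic}
m_u\ge\frac1{\sqrt{2N}}\sum_v e^{-t(u,v)}\,\frac{m_v}2
\prod_{v'\ne v}\Big(1-\frac{m_{v'}}2\Big).
\end{equation}

If $\sum_vm_v<1$, then no frontier vertex is a leaf, so $d(u,v)=\ell$ for all
$v$. Each product in \eqref{eq:basic} is at least $1/2$, and the claim follows
from $4\sqrt2<6$.

Suppose instead that $\sum_vm_v\ge1$. With $\kappa=2^{-N}(2N)^{-1/2}$,
inequality \eqref{eq:basic} gives
\[
m_u\ge\kappa\sum_ve^{-t(u,v)}m_v\ge\kappa e^{-w_u}.
\]
If $w_u\ge2Ng\ln(1/\kappa)$, then $e^{-p_u}\le\kappa$ and the first inequality
proves the claim. Otherwise $m_u\ge\beta:=\kappa^{1+2Ng}$.
\end{proof}

A \emph{random descent} in $C$ starts at the root and moves to a uniformly
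chosen child until it reaches a leaf. If its edges have lengths
$t_1,\dots,t_D$, let
\[
H=\max_{0\le j\le D}\ \sum_{i=1}^j(t_i-g_*),
\qquad
P=\sum_v p_v,
\]
where $v$ runs over the non-leaf vertices of the descent whose depth is a
multiple of $\ell$.

\begin{lemma}\label{lem:path}
For every clade $C$ and all lengths $t$, we have
$m_C\ge\beta\,\E\,e^{-H-P}$, where the expectation is over the random descent.
\end{lemma}

\begin{proof}
Let $y_v\le\beta$ denote the right-hand side for the subtree rooted at $v$. At
a leaf, $y_v=\beta<1=m_v$. Otherwise let $u$ be the root, and assume the bound
on the frontier. The descent passes through a frontier vertex $v$ with
probability $2^{-d(u,v)}$. If $H',P'$ are the quantities of its part below
$v$, then
\[
H\ge t(u,v)-g_*d(u,v)+H',\qquad P=p_u+P'.
\]
Since $e^{g_*}=\sqrt2$, we obtain
\[
y_u\le e^{-p_u}\sum_v2^{-d(u,v)/2}e^{-t(u,v)}y_v .
\]
Together with $y_v\le m_v$ and $y_u\le\beta$, Lemma~\ref{lem:step} gives
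$y_u\le m_u$.
\end{proof}

\subsection{The test}

For a rooted tree $C$, let $Z_C=(F_C(\sigma),F_C(\tau))$. For
$z,z'\in\real^2$, write $z\wedge z'=z_1z_2'-z_2z_1'$. Given pairwise disjoint
rooted trees $U,U',W,W'$, define
\begin{equation}\label{eq:Lambda}
\Lambda(U,U'\,|\,W,W')=\tfrac14\,(Z_U\wedge Z_W)\,(Z_{U'}\wedge Z_{W'})\in[-1,1].
\end{equation}
This is a function of a single site. For four leaves, its expectation is a
multiple of Lake's invariant.

We call $(U,U'\,|\,W,W')$ an \emph{$r$-quartet} of a tree containing these
four rooted trees if the path joining the roots of $U,U'$ and the path joining
the roots of $W,W'$ are vertex-disjoint and have at most $r$ edges each. The
two paths may be far from one another.

\begin{lemma}\label{lem:lake}
Fix any lengths $t$.
\begin{enumerate}
\item If an edge of $T$ separates the leaves of $U$ and $W$ from those of $U'$
and $W'$, then $\E_t\Lambda=0$. Here the four rooted trees need not be clades.
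\item Suppose that the four trees are clades and form an $r$-quartet of $T$.
Let $w$ be the total length of its two paths, and let $u,v$ be the ends of the
path that connects them. Then
\[
\E_t\Lambda=\tfrac12\,m_Um_{U'}m_Wm_{W'}\,e^{-w}\big(1-e^{-t(u,v)}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For Part 1, let $u$ be an end of the separating edge. Given $s_u$, the two
factors in \eqref{eq:Lambda} are independent. The relative signs
$\tilde\sigma=\sigma_u\sigma$ and $\tilde\tau=\tau_u\tau$ are independent of
$s_u$, and their joint distribution is unchanged when they are exchanged. By
oddness,
\[
Z_U\wedge Z_W=\sigma_u\tau_u\big(F_U(\tilde\sigma)F_W(\tilde\tau)
-F_U(\tilde\tau)F_W(\tilde\sigma)\big),
\]
which has conditional mean zero.

For Part 2, let $u$ lie on the path joining $U$ and $U'$. Given $s_u$ and
$s_v$, the four vectors are independent. The means of $Z_U,Z_{U'}$ are
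multiples of $s_u$, and those of $Z_W,Z_{W'}$ are multiples of $s_v$. The
product of the four multipliers is $m_Um_{U'}m_Wm_{W'}e^{-w}$. Since $\Lambda$
is linear in each vector, it remains to note that
\[
\E_t(s_u\wedge s_v)^2=\E_t(2-2\sigma_u\tau_u\sigma_v\tau_v)
=2\big(1-e^{-t(u,v)}\big).\qedhere
\]
\end{proof}

\subsection{Strength of the test in a mixture}

The next lemma is where the exponent $\alpha$ enters the upper bound.

\begin{lemma}\label{lem:signal}
For $0<f<g$ and $\eps>0$, there are $\ell$ and $\eta_0>0$ with the following
property. For every $T$, every $(f,g)$-mixture on $T$, and every $9$-quartet
of clades of $T$,
\[
\E\,\Lambda\ge3\eta,\qquad\mbox{where }\ \eta=\eta_0\,n^{-\alpha/2-\eps/4}.
\]
\end{lemma}

\begin{proof}
Let $c=c_*+\eps g_*/4$. By \eqref{eq:cstar}, there is $\delta\in(0,1/4)$ with
\[
4b\int_0^1\frac{dx}{c+ax}=1-4\delta .
\]
Choose $\ell$ so that $12/(\ell\delta)\le\eps g_*/4$, and set
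$h=\log_2(4n/\delta)$. Draw $t$ from the mixture. Independently of $t$ and of
each other, draw a random descent in each of the four clades. Let
$D_r,H_r,P_r$ be the quantities of the $r$th descent, and let $t_{r,j}$ be the
length of its $j$th edge. By Lemmas~\ref{lem:path} and~\ref{lem:lake},
\begin{equation}\label{eq:sig}
\E\,\Lambda\ge\tfrac12(1-e^{-f})\,\beta^4\,
\E\exp\Big(-\sum_rH_r-\sum_rP_r-w\Big).
\end{equation}

Consider the nonnegative variables
\[
\Phi_r=\sum_{1\le j\le\min\{D_r,h\}}\frac{t_{r,j}-f_0}{ch+aj}.
\]
Given the descents, each numerator has mean at most $b$. Comparison with the
integral gives $\E\sum_r\Phi_r\le1-4\delta$. By Markov's inequality,
$\sum_r\Phi_r<1$ with probability at least $4\delta$.

A leaf at depth greater than $h$ is reached with probability less than
$2^{-h}$. Hence some $D_r$ exceeds $h$ with probability at most
$4n2^{-h}=\delta$. Given descents with all $D_r\le h$, the variable
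$\sum_rP_r+w$ has mean at most
\[
K=12(h/\ell+1)+18g,
\]
so it exceeds $K/\delta$ with probability at most $\delta$. Therefore, with
probability at least $2\delta$,
\begin{equation}\label{eq:event}
\sum_r\Phi_r<1,\qquad \max_rD_r\le h,\qquad \sum_rP_r+w\le K/\delta .
\end{equation}

We claim that \eqref{eq:event} implies $\sum_rH_r\le ch$. Let the maximum
defining $H_r$ be attained at $j$. Then
$\sum_{i\le j}(t_{r,i}-f_0)=H_r+aj$. The denominators in $\Phi_r$ are
nondecreasing, so
\[
1>\Phi_r\ge\frac{H_r+aj}{ch+aj}.
\]
It follows that $H_r<ch$, and therefore that the last fraction is at least
$H_r/(ch)$. Summing over $r$ proves the claim.

The expectation on the right of \eqref{eq:sig} is thus at least
$2\delta\exp(-ch-K/\delta)$. Since $h=\ln n/(2g_*)+O(1)$, we have
\[
ch+K/\delta\le(c_*+\eps g_*/2)h+O(1)=(\alpha/2+\eps/4)\ln n+O(1).\qedhere
\]
\end{proof}

\section{Reconstruction Algorithm}\label{sec:alg}

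We now prove Theorem~\ref{thm:upper}. Take $\ell$ and $\eta$ from
Lemma~\ref{lem:signal}. The test is guaranteed to be strong only on clades,
and a partly built tree may omit a large subtree that cannot yet be detected.
We therefore keep many partial trees. Each is checked to be an induced subtree
of $T$, and larger ones replace smaller ones.

\subsection{Description}

For each ordered triple of distinct taxa, the algorithm keeps a rooted tree
$B(x,y,z)$, initially $(x,y)$. The \emph{stock} consists of these trees and
the single leaves. It has at most $n^3$ members.

There are $\lceil\log_2n\rceil$ rounds. At the start of a round, we freeze a
copy of the stock, called the \emph{pool}, and take
$\lceil2\eta^{-2}\ln(2n^{14})\rceil$ unused sites. An ordered quadruple of
pairwise disjoint members of the pool \emph{passes} if the average of
$\Lambda$ over these sites exceeds $\eta$.

A \emph{cover} of a rooted tree is a subtree that belongs to the pool and is
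rooted at depth at most $2$. A rooted tree $R$ is \emph{verified} if
\begin{enumerate}
\item[(i)] every proper subtree of $R$ has a cover, and
\item[(ii)] every $7$-quartet of $R$ formed by subtrees that belong to the
pool passes.
\end{enumerate}
The round repeats the following sweep until a sweep changes nothing.

\begin{quote}
For all pairwise disjoint $R_1,R_2,R_3$ in the stock, check whether
$R=((R_1,R_2),R_3)$ is verified. If it is verified and contains all the taxa,
output it with its root suppressed, and stop. If it is verified and does not
contain all the taxa, then for all leaves $x\in R_1$, $y\in R_2$, $z\in R_3$,
replace $B(x,y,z)$ by $(R_1,R_2)$ whenever this increases its number of
leaves.
\end{quote}

Each entry changes at most $n$ times, so the running time is polynomial. The
number of sites used is $O(\eta^{-2}\log^2n)=O(n^{\alpha+\eps})$.

\subsection{Proof of Theorem \ref{thm:upper}}

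The sites of a round are independent of its pool, and the pool has at most
$n^{12}$ quadruples. By Hoeffding's inequality and a union bound, with
probability at least $1-1/n$ every average in every round is within $\eta$ of
its expectation. We assume this from now on. Lemmas~\ref{lem:lake}
and~\ref{lem:signal} give two facts about quadruples from the pool.
\begin{itemize}
\item[(S)] In any mixture, $(U,U'\,|\,W,W')$ does not pass if an edge of $T$
separates the leaves of $U,W$ from those of $U',W'$.
\item[(C)] In an $(f,g)$-mixture, every $9$-quartet of clades of $T$ passes.
\end{itemize}

\begin{lemma}\label{lem:sound}
Assume (S). If $R$ is verified and has leaf set $X$, then $R$ with its root
suppressed is $T|_X$.
\end{lemma}

\begin{proof}
Fix an edge of $T$ with elements of $X$ on both sides, and color the two sides
red and blue. Call a vertex of $R$ \emph{mixed} if it has leaves of both
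colors below it.

By (ii) and (S), $R$ cannot contain two vertex-disjoint paths of at most seven
edges, each joining the root of an all-red subtree in the pool to the root of
an all-blue one, with the four subtrees disjoint. A lowest mixed vertex
supplies one such path: its children are monochromatic of opposite colors, and
their covers are at distance at most six. Hence there is only one lowest mixed
vertex. The mixed vertices therefore form a path $v_0,\dots,v_r$ from the
root.

For $i<r$, the subtree $A_i$ hanging from this path at $v_i$ is monochromatic.
If $A_i$ and $A_{i+1}$ had different colors, their covers would be at distance
at most seven and would supply a second path, disjoint from the subtree at
$v_r$. So all the $A_i$ have the same color. The other color class is then
exactly the leaf set of a child of $v_r$.

Thus every bipartition of $X$ given by an edge of $T|_X$ is also given by an
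edge of $R$. Both unrooted trees are binary, so they have the same number of
such bipartitions. They therefore have the same bipartitions and are equal.
\end{proof}

This proves Part 2 of the theorem. It also controls the stock. Let $C(x,y,z)$
be the clade rooted at the vertex where the paths between $x,y,z$ meet, with
the branch containing $z$ removed. By Lemma~\ref{lem:sound}, $B(x,y,z)$ is
always the rooted tree induced by $C(x,y,z)$ on a set of leaves containing $x$
and $y$. If $B(x,y,z)$ is a clade, then it must be $C(x,y,z)$, and it cannot
be replaced by a larger tree. Hence a clade never leaves the stock.

\begin{lemma}\label{lem:progress}
Assume (S) and (C). Suppose that, in round $j$, every clade with at most $2^j$
leaves has a cover. Unless the algorithm stops with an output, every proper
subtree of such a clade is in the stock at the end of the round.
\end{lemma}

\begin{proof}
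We use induction on the size of the proper subtree $A$. Leaves are always in
the stock, so let $A=(A_1,A_2)$. By induction, $A_1$ and $A_2$ are in the
stock during the last sweep. Let $W$ be a cover of the sibling of $A$. It is a
clade, so it is still in the stock.

Consider $R=((A_1,A_2),W)$. Its proper subtrees are clades with at most $2^j$
leaves, so (i) holds. The tree $R$ is obtained from a part of $T$ by replacing
one path of at most three edges with a single edge. Hence each $7$-quartet of
$R$ is a $9$-quartet of clades of $T$, and (C) gives (ii).

So $R$ is verified. Choose leaves $x\in A_1$, $y\in A_2$, $z\in W$. The last
sweep makes no change, so $B(x,y,z)$ has at least as many leaves as
$A=C(x,y,z)$. Therefore $B(x,y,z)=A$.
\end{proof}

The hypothesis of Lemma~\ref{lem:progress} holds for $j=1$, with leaves as
covers. If it holds for $j$, then it holds for $j+1$. Indeed, take a non-leaf
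clade with at most $2^{j+1}$ leaves. Its smaller child has at most $2^j$
leaves, so this child either is a leaf or has its own children in the stock.

In round $\lceil\log_2n\rceil$, every clade therefore has a cover. Let
$R_1,R_2,R_3$ be the three clades around an internal vertex of $T$. Each is a
proper subtree of a clade. If the algorithm gave no output, all three would be
in the stock during the last sweep. But $((R_1,R_2),R_3)$ is verified by (C)
and contains all the taxa, a contradiction. So there is an output, and by
Lemma~\ref{lem:sound} it is $T$. This proves Part 1. \qed

\begin{remark}
The expression in Part 2 of Lemma~\ref{lem:lake} is nonnegative for all
lengths. It is therefore enough that each site comes from an $(f,g)$-mixture
with probability at least a known constant $p>0$. The remaining sites may have
any lengths on $T$; for example, they may be invariable or saturated. One
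replaces $\eta$ by $p\eta$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The two trees in Theorem~\ref{thm:lower} will differ only inside a central
part of bounded size, from which deep trees hang. We first bound the
information that passes through the hanging trees, and then construct the
central parts. Sections~\ref{sec:tools} and~\ref{sec:hide} apply to every
reversible model. Let $q=|\Omega|$.

\subsection{Technical Tools}\label{sec:tools}

Consider a channel $\Pr(y\mid s)$ with input $s\in\Omega$. Let
$\Pr(y)=\sum_s\pi(s)\Pr(y\mid s)$, and write
\[
\frac{\Pr(y\mid s)}{\Pr(y)}=1+\zeta_y(s).
\]
Then $\zeta_y(s)$ has mean zero in $s$ for each $y$, and mean zero in $y$ for
each $s$. The \emph{information} of the channel is
$\Info=\E\|\zeta_y\|^2\le q$, where norms and inner products are in
$L^2(\pi)$. The information of a rooted tree with fixed lengths is that of the
channel from its root state to its leaf states.

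The recursion in the next proof is a standard tool for reconstruction on
trees; compare Janson and Mossel \cite{JM}.

\begin{lemma}\label{lem:decay}
There is $c_0=c_0(Q,f)>0$ with the following property. Suppose that a rooted
tree has no leaf at depth less than $j$, and that its edges of level $i$ have
length at least $t_i\ge f$ for $i\le j$. Put
$\Delta_r=\sum_{i=r}^j(t_i-g_*)$. If $\sum_{r=1}^je^{-2\Delta_r}\le c_0$, then
the information of the tree is at most $2q\,e^{-2\Delta_1}$.
\end{lemma}

\begin{proof}
Placing an edge of length $t\ge f$ before a channel replaces $\zeta$ by
$\exp(tQ)\zeta$. This multiplies the information by at most $e^{-2t}$.
Afterwards, $1+\zeta$ is bounded above and below by positive constants
depending only on $Q$ and $f$.

Now give two such channels a common input. Let their functions be
$\zeta,\zeta'$, and let their informations be $z,z'$. The joint channel has
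information
\[
\E\,\frac{Y}{1+\langle\zeta,\zeta'\rangle}
=\E\,Y(1-\langle\zeta,\zeta'\rangle)
+\E\,\frac{Y\langle\zeta,\zeta'\rangle^2}{1+\langle\zeta,\zeta'\rangle},
\qquad Y=\mathrm{Var}_\pi(\zeta+\zeta'+\zeta\zeta'),
\]
where the two outputs are drawn independently. The denominator is bounded
below, so the last expectation is $O(zz')$.

Expand the polynomial $Y(1-\langle\zeta,\zeta'\rangle)$. The terms involving
only one of the two functions sum to $\|\zeta\|^2+\|\zeta'\|^2$. Terms of
degree one in either function have mean zero. All remaining terms are
$O(\|\zeta\|^2\|\zeta'\|^2)$. The joint information is therefore at most
$z+z'+Czz'$, for a constant $C=C(Q,f)$.

Let $\Info_r$ be the largest information of a subtree rooted at depth $r$. We
have shown that
\[
\Info_{r-1}\le2e^{-2t_r}\Info_r\big(1+Ce^{-2t_r}\Info_r\big),
\qquad\Info_j\le q .
\]
Take $c_0=\ln2/(Cq)$. Since $2=e^{2g_*}$, downward induction on $r$ gives
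\[
\Info_{r-1}\le q\,e^{-2\Delta_r}\exp\Big(Cq\sum_{i=r}^je^{-2\Delta_i}\Big)
\le2q\,e^{-2\Delta_r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
Let $V$ be a finite set, and let $\nu_1,\nu_2$ be strictly positive
distributions on $\Omega^V$. Pass each coordinate $v$ independently through a
channel of information $\Info_v$, obtaining distributions $\mu_1,\mu_2$. Then
\[
\KL(\mu_1\|\mu_2)\le C\sum_S\prod_{v\in S}\Info_v,
\]
where $S$ runs over the subsets of $V$ on which the marginals of $\nu_1$ and
$\nu_2$ differ. The constant $C$ does not depend on the channels.
\end{lemma}

\begin{proof}
With respect to the product of the output distributions $\Pr(y_v)$, the
density of $\mu_i$ is
\[
\rho_i=\sum_s\nu_i(s)\prod_v\big(1+\zeta_{y_v}(s_v)\big).
\]
This sum would equal $1$ if $\nu_i$ were $\pi^{\otimes V}$. Hence
$\rho_2\ge\min_s\nu_2(s)$.

Expanding the product writes $\rho_1-\rho_2$ as a sum over $S\subseteq V$. The
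term of $S$ vanishes if the marginals on $S$ agree. In any case its $L^2$ norm
is at most $2\prod_{v\in S}(\Info_v/\min\pi)^{1/2}$. The lemma follows from
$\KL(\mu_1\|\mu_2)\le\E[(\rho_1-\rho_2)^2/\rho_2]$.
\end{proof}

\subsection{Hiding one of four subtrees}\label{sec:hide}

Let $V=V_1\cup\dots\cup V_4$ be a partitioned set of fixed size, and let
$h=\lfloor\log_2(n/|V|)\rfloor$. Choose a rooted tree for each $v\in V$, with
$n$ leaves in total and no leaf at depth less than $h$. We call these the
\emph{hanging trees}.

\begin{lemma}\label{lem:hide}
Let $f<g_*$ and $0<c<c_*$. There are an integer $M$ and a constant $c'>0$,
independent of $V$ and $n$, such that for large $n$ the hanging trees carry an
$(f,g)$-mixture with the following properties. It has $4M$ equally likely
classes $(r,i)$, with $1\le r\le4$ and $1\le i\le M$, and it uses only the
lengths $f$ and $f+4Mb$. In class $(r,i)$,
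\[
\Info_v=O(n^{-c/g_*})\ \mbox{ for } v\in V_r,
\qquad
\Info_v=O(n^{-c'/g_*})\ \mbox{ for all } v\in V.
\]
\end{lemma}

\begin{proof}
Here $a=g_*-f>0$ and $b=g-f$. Put $G=4Mb$ and $\gamma=G/(G-a)$. As
$M\to\infty$, we have $\gamma^M\to e^{a/(4b)}$, and hence
$a/(\gamma^M-1)\to c_*$. Fix $M$ so large that $G>a$,
\[
c<\frac{a}{\gamma^M-1},\qquad\mbox{and}\qquad
\sum_{m\ge1}e^{-2(G-a)m}\le\frac{c_0}2 .
\]

For $0<x<y\le1$, the \emph{window} $(x,y]$ consists of the levels $j$ with
$xh<j\le yh$. Its \emph{value} is $\phi=G(y-x)-ay$. Suppose that $\phi>0$,
that the edges in the window have length $f+G$, and that all other edges have
length at least $f$. We apply Lemma~\ref{lem:decay} with
$j=\lfloor yh\rfloor$. Inside the window, the numbers $\Delta_r$ are distinct
positive multiples of $G-a$. Above the window,
$\Delta_r\ge\Delta_1\ge\phi h-G$. The hypothesis of that lemma therefore holds
for large $n$, and the information is
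\begin{equation}\label{eq:window}
O(e^{-2\phi h})=O(n^{-\phi/g_*}).
\end{equation}

Now set
\[
y_i=(1+c/a)\,\gamma^{i-M}-c/a\quad(0\le i\le M),
\qquad
z_m=y_0\,(2\gamma)^{m-4M}\quad(0\le m\le4M).
\]
Our choice of $M$ gives $0<z_0<\dots<z_{4M}=y_0<\dots<y_M=1$. Each window
$(y_{i-1},y_i]$ has value $c$. Each window $(z_{m-1},z_m]$ has value
$Gz_{m-1}$, which is at least $c':=Gz_0$.

Assign the $4M$ windows $(z_{m-1},z_m]$ bijectively to the classes. In class
$(r,i)$, give length $f+G$ to the assigned window in every hanging tree, and
also to the window $(y_{i-1},y_i]$ in the trees hanging from $V_r$. Give all
other edges length $f$. Each edge is long in at most one class, so its mean
length is at most $f+G/(4M)=g$. The two bounds follow from \eqref{eq:window}.
\end{proof}

\subsection{Matching marginals in the JC model}

Let $T_1=12|34$ and $T_2=13|24$ be two trees on four leaves. Form $T_i^L$ by
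making each leaf $r$ of $T_i$ the root of a complete binary tree of depth $L$,
with leaf set $V_r$. The same four trees are used for $i=1,2$.

The next lemma is a moment-matching construction in the spirit of Steel,
Sz\'ekely and Hendy \cite{SSH}. The added levels allow $g-f$ to be arbitrarily
small.

\begin{lemma}\label{lem:match}
Let $0<f<g$ and $d\ge1$. For some $L$, there are JC $(f,g)$-mixtures on
$T_1^L$ and $T_2^L$, with finitely many classes, whose marginals agree on
every set of at most $d$ leaves that is disjoint from at least one $V_r$.
\end{lemma}

\begin{proof}
We use the Fourier description of the JC model. Label each leaf $v$ by one of
the characters $\chi_v\in\{1,\sigma,\tau,\sigma\tau\}$. The coefficient
$\E_t\prod_v\chi_v(s_v)$ is zero unless $\prod_v\chi_v=1$. In that case it is
the product of $e^{-t_e}$ over the \emph{active} edges, meaning those for
which the labels on one side have a product different from $1$. A marginal on
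$S$ is determined by the labelings that equal $1$ outside $S$.

\emph{Step 1: the five central edges.} Consider finitely supported nonnegative
measures on the lengths of $T_i$, with internal length $f$ and pendant lengths
in $[f,\infty)$. The total mass and the marginals on triples of leaves are
determined by eleven numbers. These are the integrals of
$\prod_e e^{-t_e}$, with $e$ running over the subtree spanned by $J$, for
$J\subseteq\{1,2,3,4\}$ of size $0$, $2$ or $3$. The resulting vectors form a
convex cone $K_i\subseteq\real^{11}$.

Let $\theta=e^{-f}$. For any set $J$ of leaves, let $\theta_i(J)=\theta$ if
$J$ spans the internal edge of $T_i$, and let $\theta_i(J)=1$ otherwise. Give
the pendant edges of a set $I$ length $f$, and let the other pendant lengths
tend to infinity. This shows that the closure of $K_i$ contains the vector
with coordinates $\theta_i(J)\theta^{|J|}\mathbf 1_{J\subseteq I}$. By
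triangularity, these sixteen vectors span $\real^{11}$.

By M\"obius inversion, the vector $y$ with coordinates $(p\theta)^{|J|}$ is
their combination with weights
\[
\sum_{I\subseteq J\subseteq\{1,2,3,4\}}(-1)^{|J\setminus I|}\,
\frac{p^{|J|}}{\theta_i(J)}.
\]
All these weights are positive when $p>0$ is small. Hence $y$ is interior to
the closure of $K_i$, and so to the convex set $K_i$, for both $i$.

Let $\delta_f$ be the unit mass at which all five lengths equal $f$. For large
$\lambda$, the vector $\lambda y$ minus the vector of $\delta_f$ still lies in
$K_i$. Let $A_i$ be a measure realizing it. Then $\delta_f+A_1$ on $T_1$ and
$\delta_f+A_2$ on $T_2$ have the same mass $\lambda$ and the same marginals on
triples.

\emph{Step 2: one added level.} Let $\omega$ be uniform on $d+1$ distinct
points of $[f,g]$. The Vandermonde matrix of the corresponding values $e^{-t}$
is invertible. We can therefore perturb the weights to obtain a positive
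measure $\omega'$ on the same points, of total mass $\kappa<1$, such that
\begin{equation}\label{eq:moments}
\int e^{-mt}\,d\omega'=\int e^{-mt}\,d\omega\qquad(1\le m\le d).
\end{equation}

\emph{Step 3: the mixtures.} On $T_i^L$, take the measure
\[
\delta_f\otimes\omega^{\otimes L}+A_i\otimes(\omega')^{\otimes L},
\]
divided by its mass $1+(\lambda-1)\kappa^L$. The first factor gives the five
central lengths. The $j$th of the remaining factors gives the common length of
all edges of level $j$ in the four added trees. These lengths lie in $[f,g]$.
The mean of each central length tends to $f$ as $L\to\infty$. For large $L$ we
thus have two $(f,g)$-mixtures.

Take a labeling with product $1$, supported on a set as in the statement. Let
$m_j\le d$ be the number of active edges of level $j$. Label leaf $r$ of $T_i$
by the product of the labels in $V_r$. At least one of these four labels is
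$1$. For fixed lengths, the coefficient on $T_i^L$ is the coefficient on $T_i$
multiplied by $\prod_je^{-m_jt_j}$.

If all four labels are $1$, then the coefficient on $T_i$ is $1$. The two
integrals agree because $A_1$ and $A_2$ have equal mass. Otherwise every $m_j$
is at least $1$. By \eqref{eq:moments}, the integral before normalization is
$\prod_j\int e^{-m_jt}d\omega$ times the coefficient of $\delta_f+A_i$ on
$T_i$. This coefficient involves at most three leaves, so it does not depend
on $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}: the case $f<g_*$}

Choose $c\in(0,c_*)$ with $c/g_*\ge\alpha-\eps$, and take $M$ and $c'$ from
Lemma~\ref{lem:hide}. Apply Lemma~\ref{lem:match} with an integer
$d\ge c/c'$. Let $\nu_1,\nu_2$ be the resulting distributions on the leaves
$V$ of $T_1^L,T_2^L$. They are strictly positive and do not depend on $n$.

Attach the same hanging trees to the leaves of both trees. Give them the
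mixture of Lemma~\ref{lem:hide}, independently of the lengths on $T_i^L$. This
produces $(f,g)$-mixtures on two different binary trees with $n$ leaves. Their
lengths and their numbers of classes are bounded independently of $n$.

Condition on the class $(r,i)$ of the hanging trees, and apply
Lemma~\ref{lem:compare}. A set $S$ on which the marginals differ either meets
$V_r$ or has more than $d$ elements. In both cases,
$\prod_{v\in S}\Info_v=O(n^{-c/g_*})$. The class has the same distribution in
the two mixtures, so convexity of the divergence gives
$\KL(\mu_1\|\mu_2)=O(n^{-\alpha+\eps})$. \qed

\subsection{Proof of Theorem \ref{thm:lower}: the case $f\ge g_*$}

Use Lemma~\ref{lem:match} with $d=3$, so that marginals differ only on sets of
at least four elements. Attach hanging trees as before, now with $M$ equally
likely classes. In every class, levels $1,\dots,h-M$ have length $g$. In class
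$i$, level $h-M+i$ has length $f+M(g-f)$. All remaining edges have length $f$.
Every mean length is at most $g$.

In class $i$, apply Lemma~\ref{lem:decay} with $j=h-M+i$. Since $g>f\ge g_*$,
\[
\sum_re^{-2\Delta_r}\le e^{-2M(g-f)}\Big(M+\sum_{m\ge1}e^{-2(g-g_*)m}\Big),
\]
which is at most $c_0$ for a large constant $M$. Also
$\Delta_1\ge(h-M)(g-g_*)$. Every hanging tree therefore has information
$O(n^{-(g-g_*)/g_*})=O(n^{-\alpha/4})$. Lemma~\ref{lem:compare} and convexity
give $\KL(\mu_1\|\mu_2)=O(n^{-\alpha})$. \qed

\section{Results for Other Reversible Models}\label{sec:other}

\begin{proof}[Proof of Theorem \ref{thm:other}, Part 1]
The condition $g\ge5f/4$ lets us do without Lemma~\ref{lem:match}. Attach the
hanging trees directly to the leaves of $T_1$ and $T_2$, so that $V_r=\{r\}$.
Give them the mixture of Lemma~\ref{lem:hide}, for any $c\in(0,c_*)$.

In class $(r,i)$, let $r_1$ and $r_2$ be the leaves paired with $r$ in $T_1$
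and $T_2$, respectively. In $T_1$, give the pendant edge of $r_2$ length $2f$.
In $T_2$, give the pendant edge of $r_1$ length $2f$. Give all other central
edges length $f$. Each pendant edge is lengthened for exactly one value of
$r$, so its mean is $5f/4\le g$.

When leaf $r$ is deleted, both quartets become the same three-leaf tree. It
has length $2f$ at $r_1$ and $r_2$, and length $f$ at the third leaf. The
marginals can therefore differ only on sets containing $r$.
Lemma~\ref{lem:compare}, applied in each class, gives divergence
$O(n^{-c/g_*})$. Apply Pinsker's inequality and let $c\to c_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:other}, Part 2]
Let $\varphi,\psi$ be the two eigenvectors, scaled to take values in $[-1,1]$.
In \eqref{eq:Lambda}, redefine $Z_C=(\varphi(s_x),\psi(s_x))$, where $x$ is
the leaf of $C$ nearest to its root, with ties broken by label.

Suppose that an edge separates $U,W$ from $U',W'$. Condition on the state
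$s_u$ at the vertex where the paths from the chosen leaves of $U$ and $W$ to
this edge meet. The mean of $Z_U\wedge Z_W$ is then a multiple of
$\varphi(s_u)\psi(s_u)$. The multiplier is zero if the eigenvalues are equal,
and the product is zero if the supports are disjoint. Thus $\E\,\Lambda=0$.

Now take a $9$-quartet of clades, with $u,v$ as in Lemma~\ref{lem:lake}. Let
$w'$ be the total length of the four paths from the chosen leaves to the
nearer of $u$ and $v$. If the eigenvalues are equal, then
\[
\E_t\Lambda\ge\tfrac14e^{-\lambda w'}\,
\E_t\big(\varphi(s_u)\psi(s_v)-\psi(s_u)\varphi(s_v)\big)^2.
\]
If the supports are disjoint, the cross terms vanish and the same inequality
holds. The last expectation is bounded below by a positive constant, because
$\varphi,\psi$ are linearly independent and $t(u,v)\ge f$.

The nearest leaf of a clade has depth at most $\log_2n$, so
$\E\,w'\le g(4\log_2n+18)$. By Jensen's inequality, $\E\,\Lambda$ is at least
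a constant times $n^{-2\lambda g/g_*}$. With $\eta$ equal to one third of this
bound, (S) and (C) hold. The argument of Section~\ref{sec:alg} uses nothing
else about the model, and it needs $O(\eta^{-2}\log^2n)$ sites.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CS} M. Casanellas and M. Steel. Phylogenetic mixtures and linear
invariants for equal input models. \emph{J. Math. Biol.} 74, 2017.
arXiv:1602.04671.

\bibitem{Cavender} J. A. Cavender. Mechanized derivation of linear invariants.
\emph{Mol. Biol. Evol.} 6, 1989.

\bibitem{DMR} C. Daskalakis, E. Mossel and S. Roch. Evolutionary trees and the
Ising model on the Bethe lattice: a proof of Steel's conjecture.
\emph{Probab. Theory Related Fields} 149, 2011.

\bibitem{ESSW} P. L. Erd\H{o}s, M. A. Steel, L. A. Sz\'ekely and T. J. Warnow.
A few logs suffice to build (almost) all trees (I). \emph{Random Structures
Algorithms} 14, 1999.

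\bibitem{JM} S. Janson and E. Mossel. Robust reconstruction on trees is
determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.

\bibitem{KT} B. Kolaczkowski and J. W. Thornton. Performance of maximum
parsimony and likelihood phylogenetics when evolution is heterogeneous.
\emph{Nature} 431, 2004.

\bibitem{Lake} J. A. Lake. A rate-independent technique for analysis of
nucleic acid sequences: evolutionary parsimony. \emph{Mol. Biol. Evol.} 4,
1987.

\bibitem{MHR} R. Mihaescu, C. Hill and S. Rao. Fast phylogeny reconstruction
through learning of ancestral sequences. \emph{Algorithmica} 66, 2013.
arXiv:0812.1587.

\bibitem{Mossel} E. Mossel. Phase transitions in phylogeny. \emph{Trans. Amer.
Math. Soc.} 356, 2004. arXiv:math/0304491.

\bibitem{MR12} E. Mossel and S. Roch. Phylogenetic mixtures: concentration of
measure in the large-tree limit. \emph{Ann. Appl. Probab.} 22, 2012.
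arXiv:1108.3112.

\bibitem{MR13} E. Mossel and S. Roch. Identifiability and inference of
non-parametric rates-across-sites models on large-scale phylogenies.
\emph{J. Math. Biol.} 67, 2013. arXiv:1108.0129.

\bibitem{RS} S. Roch and A. Sly. Phase transition in the sample complexity of
likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields}
169, 2017. arXiv:1508.01964.

\bibitem{Steel} M. Steel. Can we avoid ``SIN'' in the house of ``no common
mechanism''? \emph{Syst. Biol.} 60, 2011.

\bibitem{SSH} M. A. Steel, L. A. Sz\'ekely and M. D. Hendy. Reconstructing
trees when sequence sites evolve at variable rates. \emph{J. Comput. Biol.} 1,
1994.

\bibitem{SV} D. \v{S}tefankovi\v{c} and E. Vigoda. Phylogeny of mixture
models: robustness of maximum likelihood and non-identifiable distributions.
\emph{J. Comput. Biol.} 14, 2007. arXiv:q-bio/0609038.

\bibitem{SVb} D. \v{S}tefankovi\v{c} and E. Vigoda. Pitfalls of heterogeneous
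processes for phylogenetic reconstruction. \emph{Syst. Biol.} 56, 2007.

\end{thebibliography}

\end{document}
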